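# A Short Proof that Pseudo-Counts Bound Information Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a Bayesian density model learns from a single observation. The main theorem of Bellemare et al. (2016) states that this information gain is at most the model's prediction gain, which is in turn at most both the inverse and the inverse square root of its pseudo-count. We prove the theorem in full with one application of Jensen's inequality and one elementary integral, using no auxiliary lemma. The same argument works under a weaker hypothesis, and a two-model example shows that it passes through the best possible bound in terms of the pseudo-count.

## 1 Introduction

A reinforcement learning agent can be made to explore by paying it a bonus in unfamiliar states. Count-based methods compute this bonus from the number of past visits $N$. The usual choices are proportional to $N^{-1/2}$ (Strehl and Littman, 2008) or to $N^{-1}$ (Kolter and Ng, 2009).

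Intrinsic motivation methods instead pay the agent for what it learns (Schmidhuber, 1991). One measure of learning is *information gain*, which records how far an observation moves the agent's posterior. Another is *prediction gain*, which records how much more probable the observation becomes once it has been seen.

Bellemare et al. (2016) connected the two approaches by extracting a *pseudo-count* $\hat N$ from a density model. Their main result, Theorem 1 of their paper, shows that $\hat N^{-1}$ and $\hat N^{-1/2}$ each dominate both gains. Their proof, the only one we know of, rests on two lemmas. The first decomposes prediction gain into three terms, using the posterior obtained by observing the same state twice. The second establishes two inequalities for the exponential function.

In this paper we show that neither lemma is needed. Information gain is a posterior average of a logarithm, and prediction gain is the logarithm of a posterior average, so Jensen's inequality compares them directly. Both count bounds then follow from writing that logarithm as an integral. These tools are classical, and our contribution is the shorter proof they give.

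## 2 Notation

We follow the notation of Bellemare et al. (2016). Let $\mathcal X$ be a countable set of states. A *model* $\rho$ assigns to each finite history $x_{1:n}$ a probability distribution $\rho(\cdot\,; x_{1:n})$ on $\mathcal X$. For a state $x$, write

$$\rho_n(x) := \rho(x\,; x_{1:n}), \qquad \rho'_n(x) := \rho(x\,; x_{1:n}x)$$

for its probability before and after $x$ is appended to the history.

A *mixture model* $\xi$ is given by a class of models $\mathcal M$ and a prior probability measure $w_0$ on $\mathcal M$, with predictions measurable in $\rho$. Its predictions and posteriors are

$$\xi_n(x) := \int_{\mathcal M} \rho_n(x)\, w_n(\mathrm d\rho), \qquad w'_n(\mathrm d\rho) := \frac{\rho_n(x)}{\xi_n(x)}\, w_n(\mathrm d\rho). \tag{1}$$

Here $w'_n$ is the posterior after observing $x$, and taking $x = x_{n+1}$ gives $w_{n+1}$. As Bayes' rule requires, we consider only histories and states to which $\xi$ gives positive probability. We write $\mathbb E'$ for expectation over $\rho \sim w'_n$. Applied to the history $x_{1:n}x$, the first equation in (1) reads

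$$\xi'_n(x) = \mathbb E'\big[\rho'_n(x)\big]. \tag{2}$$

Logarithms are natural, and we take $1/\infty = 0$ and $1/0 = \infty$.

## 3 From Posteriors to Counts

### 3.1 Gains and Pseudo-Counts

The information gain and prediction gain of $\xi$ at $x$ are

$$\mathrm{IG}_n(x) := \mathrm{KL}(w'_n \,\|\, w_n) = \mathbb E'\left[\log \frac{\rho_n(x)}{\xi_n(x)}\right], \qquad \mathrm{PG}_n(x) := \log \frac{\xi'_n(x)}{\xi_n(x)}. \tag{3}$$

The expectation is finite: it equals $\int L \log L \,\mathrm dw_n$ for the bounded function $L(\rho) := \rho_n(x)/\xi_n(x)$, which is positive $w'_n$-almost surely. The pseudo-count of $\xi$ at $x$ is

$$\hat N_n(x) := \frac{\xi_n(x)\,\big(1 - \xi'_n(x)\big)}{\xi'_n(x) - \xi_n(x)}, \tag{4}$$

with $\hat N_n(x) := \infty$ when the denominator vanishes.

**Definition 1 (Learning-positive model).** We call $\rho$ *learning-positive* if observing a state never lowers its probability, that is, if $\rho'_n(x) \ge \rho_n(x)$ for every history and every state.

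**Theorem 1 (Bellemare et al., 2016).** *If every model in $\mathcal M$ is learning-positive, then the mixture $\xi$ satisfies*

$$\mathrm{IG}_n(x) \le \mathrm{PG}_n(x) \le \hat N_n(x)^{-1} \qquad \text{and} \qquad \mathrm{PG}_n(x) \le \hat N_n(x)^{-1/2}.$$

The complete proof consists of two displayed lines and their justification, given in Appendix A. Its starting point is that (2) and (3) average over the *same* posterior. Moving the logarithm in (3) outside the expectation, and then raising $\rho_n(x)$ to $\rho'_n(x)$, turns information gain into prediction gain.

### 3.2 Comparing the Two Proofs

Both proofs use the nonnegativity of the Kullback–Leibler divergence, and both read the inequality $e^{\mathrm{PG}_n(x)} - 1 \le \hat N_n(x)^{-1}$ off (4). The original also uses the following, all of which we dispense with:

1. a further posterior $w''_n$, obtained by observing $x$ a second time;
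2. the prediction gains $\mathrm{PG}^\rho_n(x)$ of the individual models;
3. the identity
$$\mathrm{PG}_n(x) = \mathrm{IG}_n(x) + \mathrm{KL}(w'_n \,\|\, w''_n) + \mathbb E'\big[\mathrm{PG}^\rho_n(x)\big]; \tag{5}$$
4. a power series argument for $e^s \ge 1 + s$, and a separate argument for $e^s \ge 1 + s^2$ by differentiation, a case split and the power series.

## 4 The Connection to the $\chi^2$-Divergence

Our proof invokes learning-positivity only once, and only inside an expectation. It also passes through a familiar quantity, the $\chi^2$-divergence between the new and old posteriors, $\chi^2_n(x) := \int (L - 1)^2 \,\mathrm dw_n$. It therefore proves somewhat more than Theorem 1.

**Corollary 1.** *Fix a history and a state $x$, and assume only that $\mathbb E'[\rho'_n(x)] \ge \mathbb E'[\rho_n(x)]$. Then the inequalities of Theorem 1 hold, and*

$$\mathrm{IG}_n(x) \le \log\big(1 + \chi^2_n(x)\big) \le \mathrm{PG}_n(x) \le \log\big(1 + \hat N_n(x)^{-1}\big).$$

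This covers cases in which the identity (5) has no meaning. Take two models of equal weight under $w_n$, both with $\rho_n(x) = 1/4$, and with $\rho'_n(x)$ equal to $0$ and $3/4$ respectively. Corollary 1 applies because $3/8 \ge 1/4$, whereas the last two terms of (5) are $+\infty$ and $-\infty$.

No smaller function of the pseudo-count bounds either gain, even for learning-positive classes.

**Proposition 1.** *Let $|\mathcal X| \ge 2$, $n \ge 0$ and $0 < N < \infty$. Over all mixtures of learning-positive models and all histories of length $n$ with $\hat N_n(x) = N$,*

$$\sup \mathrm{IG}_n(x) = \sup \mathrm{PG}_n(x) = \log(1 + 1/N).$$

## 5 Related Work

Theorem 1 and its setting are due to Bellemare et al. (2016), and the last inequality of Corollary 1 is an intermediate step in their proof. Their identity (5) is closely related to our argument. If one applies learning-positivity before Jensen's inequality rather than after it, the amounts lost in the two steps are exactly $\mathbb E'[\mathrm{PG}^\rho_n(x)]$ and $\mathrm{KL}(w'_n \,\|\, w''_n)$. The identity thus computes two losses whose values the theorem does not require.

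Our use of Jensen's inequality is the standard proof that $\mathrm{KL} \le \log(1 + \chi^2)$, found for example in Gibbs and Su (2002, Theorem 5). That bound is a case of the monotonicity of Rényi divergence in its order (van Erven and Harremoës, 2014). Bounding a logarithm by bounding its integrand is a textbook device. The two bounds we obtain from it also follow from the classical inequality between the geometric and logarithmic means (see Carlson, 1972).

Later work on pseudo-counts has addressed other questions. Ostrovski et al. (2017) computed them from neural density models. Ali Taïga et al. (2018) compared them with empirical counts in finite time and related them to state abstraction.

## 6 Future Directions

We have derived the link between pseudo-counts and information gain from two elementary properties of the logarithm. The argument suggests two further questions.

**Imperfect learners.** Neural density models sometimes lower the probability of the state they were just trained on (Ostrovski et al., 2017). It would be useful to know when a mixture of such models meets the averaged hypothesis of Corollary 1.

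**Restricted classes.** The example behind Proposition 1 uses a model that one observation rules out entirely. One may ask for the best bound on information gain over smoother classes, where this cannot happen.

## A From Posteriors to Counts

*Proof (Theorem 1).* Let $p := \xi_n(x)$ and $q := \xi'_n(x)$. A Kullback–Leibler divergence is nonnegative, so

$$0 \le \mathrm{IG}_n(x) = \mathbb E'\left[\log \frac{\rho_n(x)}{p}\right] \overset{(a)}{\le} \log \frac{\mathbb E'[\rho_n(x)]}{p} \overset{(b)}{\le} \log \frac{q}{p} = \mathrm{PG}_n(x), \tag{6}$$

where (a) is Jensen's inequality, $\mathbb E'[\log Z] \le \log \mathbb E'[Z]$, and (b) holds because $\mathbb E'[\rho_n(x)] \le \mathbb E'[\rho'_n(x)] = q$ by learning-positivity and (2).

In particular $u := (q - p)/p$ is nonnegative, and dropping the factor $1 - q \in [0,1]$ from (4) shows that $u \le \hat N_n(x)^{-1}$. Since $1 + t \ge 1$ and $1 + t \ge 2\sqrt t$ for $t \ge 0$,

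$$\mathrm{PG}_n(x) = \int_0^u \frac{\mathrm dt}{1 + t} \le \min\big\{u, \sqrt u\big\} \le \min\big\{\hat N_n(x)^{-1},\, \hat N_n(x)^{-1/2}\big\}. \qquad \blacksquare$$

## B The Connection to the $\chi^2$-Divergence

*Proof (Corollary 1).* Learning-positivity entered the proof above only at (b), which is exactly the present hypothesis. Since $\int L \,\mathrm dw_n = 1$,

$$\frac{\mathbb E'[\rho_n(x)]}{p} = \int L^2 \,\mathrm dw_n = 1 + \chi^2_n(x),$$

so the first two inequalities are (a) and (b) of (6). The third follows from $\mathrm{PG}_n(x) = \log(1 + u)$ and $u \le \hat N_n(x)^{-1}$. $\blacksquare$

*Proof (Proposition 1).* Corollary 1 gives the upper bound. For the lower bound, fix a state $y \ne x$ and a number $\delta \in (0,1)$. Let $\mathcal M$ consist of two models that ignore the history, and are therefore learning-positive. The first gives $y$ probability $1$. The second gives $x$ probability $\delta$ and $y$ probability $1 - \delta$.

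Take the history to be $n$ copies of $y$, and give the second model prior odds $N(1 - \delta)^{-n-1}$ against the first. Its weight under $w_n$ is then $a := N/(N + 1 - \delta)$, and its weight under $w'_n$ is $1$. Hence $\xi_n(x) = a\delta$ and $\xi'_n(x) = \delta$, so that

$$\hat N_n(x) = \frac{a(1 - \delta)}{1 - a} = N, \qquad \mathrm{IG}_n(x) = \mathrm{PG}_n(x) = \log \frac1a = \log\left(1 + \frac{1 - \delta}{N}\right).$$

Letting $\delta \to 0$ completes the proof. $\blacksquare$
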